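# Exact worst-case limits of i.i.d. threshold switching against stealthy sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the moving target defense of Umsonst, Sarıtaş, Dán and Sandberg can be improved by adding thresholds or by switching during the attack. The defender draws a detector threshold independently in each period and pays for false alarms and undetected attacks. The attacker has a private type, knows the switching distribution, and earns nothing if detected. For attacks spanning $k$ periods, we find the exact worst-case ratio between the optimal costs with $m$ thresholds and with arbitrarily many, for all $m$ and $k$. A $\chi^2$ detector and one attacker type with a suitable payoff attain this ratio. In the original game, where $k=1$, randomization saves at most a fraction $1/e$ of the cost of the best fixed threshold. For fixed $m$ and large $k$, the ratio is asymptotic to $(k/((m-1)!\ln k))^{1/m}$. In the worst case, $\Theta((1+\ln k)/\varepsilon)$ thresholds are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimum. Finally, for $k=1$ and an arbitrary number of types, selecting the best $m$ thresholds from a list is NP-hard but admits an approximation scheme.

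## I. Introduction

An anomaly detector in a control loop restricts what an attacker can do without being noticed. Lowering its threshold tightens this restriction, but causes more false alarms [3]. Umsonst *et al.* [1], [2] ease this trade-off with a moving target defense (MTD) that periodically draws the threshold at random. For a given set of $m$ thresholds, they characterize when an equilibrium MTD exists and compute it by linear programming.

Their analysis leaves two ways to improve the defense. The first is to choose a better or larger threshold set, which [1] lists as future work. The second is to switch while the attack is in progress, which [1] discusses but excludes from its results. We give the exact worst-case limit of both.

### A. Contribution

Suppose that an attack spans $k$ periods with independent, identically distributed (i.i.d.) thresholds, and that the attacker best responds to their distribution. Let $V_m$ be the optimal cost with at most $m$ thresholds, and let $V_\infty$ be the optimal cost without this restriction.

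Theorem 1 determines the largest possible value $\rho(m,k)$ of $V_m/V_\infty$ over all plants, detectors, nonnegative payoffs, and priors. It is given by the solution of one scalar equation. For example,

$$\rho(1,1)=\frac{e}{e-1},\qquad \rho(2,1)=\frac{e^2-e}{e^2-e-1},\qquad \rho(1,k)=\frac{1}{1-k^{-1/(k-1)}}\quad(k\ge2).$$

Thus no threshold set makes the equilibrium of [1] more than $36.8\%$ cheaper than the best fixed threshold. Switching during the attack raises the largest possible gain to a factor of about $k/\ln k$. However, no bounded number of thresholds then guarantees a constant-factor approximation for all $k$.

Theorem 2 shows that the tractability of the linear program in [1] does not extend to the choice of the threshold set, unless P = NP. It also gives an approximation scheme for $k=1$.

### B. Related Work

Ghafouri *et al.* [4] optimize deterministic thresholds in a Stackelberg game. Randomized threshold rules arise as equilibria in adversarial classification [5], [6]. Lemma 1 below uses the same nearly zero-sum structure as [5].

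Strategies with small support have also been studied. Sampling gives additive error $\varepsilon$ with $O(\varepsilon^{-2}\log n)$ actions in bounded zero-sum games with $n$ opponent actions [7]. Mc Carthy *et al.* [8] study the loss and the computational hardness caused by limited support in other security games. Our bound is multiplicative, exact, and independent of the number of attacks and attacker types.

The closest mathematical precedent is Diamond's solution of a game with unobservable inspections [9]; see also [10]. The idea of randomizing over a one-parameter family of grids is his. For $k=1$, our grids and the constant $1/M_1(m)$ are those of his game with linear loss. The constant $1/e$ and the associated equal-revenue distributions are also familiar from robust pricing [11]. Our contributions are the reduction from threshold design to a grid problem, the solution of the nonlinear grid problem that arises for $k\ge2$, and the complexity results. The proofs do not rely on [9]–[11].

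### C. Notation

We write $x^+=\max(x,0)$, and $\mathbf 1_D$ for the indicator of $D$. A *grid* is a sequence $0=u_0<u_1\le\dots\le u_m\le1$. For $z\in[0,1]$, let $\lfloor z\rfloor_u=\max\{u_i:u_i\le z\}$. Time is denoted by $t$, and $k$ always counts periods.

## II. System Model

In this section, we recall the model of [1] and allow the attack to span several periods.

### A. Plant and Detector Model

A linear plant with Gaussian noise is controlled using a steady-state Kalman filter. Without an attack, the normalized residuals $r(t)$ are independent standard Gaussian vectors. They drive a detector

$$x_D(t+1)=\theta(x_D(t),r(t)),\qquad y_D(t+1)=d(x_D(t),r(t))\ge0,$$

which raises an alarm when its output exceeds the threshold. The threshold with mean time $\tau$ between false alarms is $J_D(\tau)$. The $\chi^2$ detector has $y_D(t+1)=\|r(t)\|^2$ and $\Pr(\|r(t)\|^2>J_D(\tau))=1/\tau$.

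**Assumption 1.** The function $J_D$ is strictly increasing on a nonempty admissible set $\mathcal T\subseteq[1,\infty)$. In each period, $\tau$ is drawn independently from a finitely supported distribution $p$ on $\mathcal T$.

A detector output $y$ therefore passes with probability

$$S_p(y)=p\{\tau:J_D(\tau)\ge y\}.$$

### B. Attacker Model

By manipulating the measurements as in [1], the attacker replaces the residuals by a sequence $a=(a(0),\dots,a(N-1))$ of its choice. It also chooses $x_D(0)$. The attack spans $k$ periods, and $Y_j$ denotes the largest detector output that it causes in period $j$.

**Assumption 2.** The attacker has one of finitely many types $\phi$, with prior $\pi_\phi$. It knows $p$ but not the draws. Type $\phi$ receives $f_\phi(a)\ge0$ if no alarm occurs and zero otherwise. For each threshold, $f_\phi$ is bounded on the attacks that do not exceed it.

The expected payoff of a best-responding attacker is

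$$W(p)=\sum_\phi\pi_\phi\sup_{a,\,x_D(0)}f_\phi(a)\prod_{j=1}^kS_p(Y_j).\tag{1}$$

### C. Defender Model

With a false alarm cost factor $c_F>0$, the defender pays

$$\mathcal C(p)=\sum_\tau p(\tau)\frac{c_F}{\tau}+W(p).\tag{2}$$

### D. Discussion of the System Model

The game of [1] is the case $k=1$. For $k\ge2$, (2) is the cost of committing to $p$, and we make no claim about Nash equilibria. Switching costs and correlated draws are not modeled.

In [1], the payoffs are also continuous, and the largest stealthy payoff increases strictly with the threshold. Our upper bounds do not need these conditions, and our examples satisfy them.

## III. Problem Formulation

We first relate (2) to the equilibria of [1]. For $k=1$ and a set $\tau_1<\dots<\tau_n$, let $\mathcal I_i^\phi$ be the supremum of $f_\phi$ over attacks that are stealthy for $\tau_i$. With $S_i=\sum_{j\ge i}p(\tau_j)$, equation (1) becomes

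$$W(p)=\sum_\phi\pi_\phi\max_i\mathcal I_i^\phi S_i.\tag{3}$$

Minimizing $\mathcal C$ on a given set is then a linear program.

**Lemma 1.** *For $k=1$ and a finite threshold set, the defender's cost in every Bayesian Nash equilibrium equals the minimum of $\mathcal C$ over distributions on that set.*

*Proof.* Let $K(p,q)$ be the defender's expected cost against the attacker strategies $q$, and let $(p^*,q^*)$ be an equilibrium. Each type best responds, so $\mathcal C(p^*)=K(p^*,q^*)$. The defender best responds, so $K(p^*,q^*)\le K(p,q^*)\le\mathcal C(p)$ for every $p$. ∎

Define

$$V_m=\inf_{|\operatorname{supp}p|\le m}\mathcal C(p),\qquad V_\infty=\inf_mV_m.$$

Here $V_1$ is the optimal cost with a fixed threshold. By Lemma 1, for $k=1$, $V_m$ is the equilibrium cost of [1] optimized over sets of at most $m$ thresholds.

**Problem 1.** Find the smallest $\rho(m,k)$ such that $V_m\le\rho(m,k)V_\infty$ in every instance satisfying Assumptions 1 and 2.

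**Problem 2.** For $k=1$ and finite $\mathcal T$, determine the complexity of finding a distribution that attains $V_m$.

## IV. Reducing the Number of Thresholds

In this section, we turn any MTD into one with at most $m$ thresholds and bound the increase in cost.

Let $p$ have atoms $\tau_1<\dots<\tau_n$, with $S_i$ as above and $S_{n+1}=0$. Set $Q(z)=\tau_i$ for $z\in(S_{i+1},S_i]$. Given a grid $u$, let $p^u$ assign mass $(u_i-u_{i-1})/u_m$ to $Q(u_i)$, for $i=1,\dots,m$.

**Lemma 2.** *Let $\lambda>0$ and $\delta\in(0,1)$. Suppose that a random grid satisfies*

$$\lambda\,\mathbb E\lfloor z\rfloor_u\ge z-\delta\ \ (0\le z\le1),\qquad \lambda\,\mathbb Eu_m=1-\delta,\qquad \lambda\,\mathbb Eu_m^{1-k}\le1.\tag{4}$$

*Then $\lambda\,\mathbb E[u_m\mathcal C(p^u)]\le\mathcal C(p)$ for every $p$. Consequently, $\rho(m,k)\le1/(1-\delta)$.*

*Proof.* We have $J_D(Q(z))\ge y$ exactly when $z\le S_p(y)$. Hence

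$$S_{p^u}(y)=\lfloor S_p(y)\rfloor_u/u_m\le S_p(y)/u_m.$$

By (1), $W(p^u)\le u_m^{-k}W(p)$, so $\lambda\mathbb E[u_mW(p^u)]\le W(p)$.

Put $g(z)=c_F/Q(z)$. The false alarm costs of $p$ and $p^u$ are $\int_0^1g$ and $u_m^{-1}\sum_i(u_i-u_{i-1})g(u_i)$, respectively. It remains to show

$$\lambda\,\mathbb E\sum_i(u_i-u_{i-1})g(u_i)\le\int_0^1g.$$

The step function $g$ is a nonnegative combination of functions $\mathbf 1_{(z,1]}$. For each of these, the left side is $\lambda\mathbb E[u_m-\lfloor z\rfloor_u]$, which is at most $1-z$ by (4).

Finally, $\mathcal C(p^u)\ge V_m$ gives $(1-\delta)V_m\le\mathcal C(p)$. ∎

A deterministic grid already gives an explicit design rule. Define

$$b_k(s)=\frac{k}{k-1}\left(k^{1/s}-1\right)\quad(k\ge2),\qquad b_1(s)=\frac1s.$$

**Proposition 1.** *Let $\lambda=k^{-1/m}$, $\delta=(1+\lambda+\dots+\lambda^m)^{-1}$, and $u_i=\delta(1+\dots+\lambda^{i-1})$. Then $\mathcal C(p^u)\le(1+b_k(m))\,\mathcal C(p)$ for every $p$.*

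*Proof.* We have $u_{i+1}=\delta+\lambda u_i$ and $u_{m+1}=1$, which give the first two conditions in (4). Since $u_m=1-\delta/k$, Bernoulli's inequality gives the third:

$$u_m^{k-1}\ge1-\delta(1-\lambda^m)\ge1-\delta(1-\lambda^{m+1})=\lambda.$$

Now apply Lemma 2 and note that $\delta/(1-\delta)=b_k(m)$. ∎

The optimal constant comes from a random grid. Let $\Sigma_n$ be the sum of $n$ independent uniform variables on $[0,1]$, with $\Sigma_0=0$. For $0<\lambda\le1$, define

$$M_\lambda(x)=\sum_{n\ge0}\lambda^n\Pr(\Sigma_n\le x).$$

This function vanishes for $x<0$. For $x\ge0$, the series converges because $\Pr(\Sigma_n\le x)\le x^n/n!$. On $[0,\infty)$, the function is continuous and strictly increasing, with $M_\lambda(0)=1$. Conditioning on the first summand gives

$$M_\lambda(x)=1+\lambda\int_{x-1}^xM_\lambda(s)\,ds\qquad(x\ge0).\tag{5}$$

Solving (5) on successive unit intervals yields

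$$M_\lambda(x)=\sum_{0\le j\le x}\frac{(\lambda(j-x))^j}{j!}\,e^{\lambda(x-j)}.$$

We choose $\lambda\in(0,1]$ such that

$$\lambda\int_{m-1}^m\left(\frac{M_\lambda(m)}{M_\lambda(x)}\right)^{k-1}dx=1.\tag{6}$$

A solution exists, since the left side is continuous, tends to zero as $\lambda\to0$, and is at least one at $\lambda=1$. Until the end of Section V, fix a solution and put

$$\delta=1/M_\lambda(m),\qquad U(x)=\delta M_\lambda(x).$$

Then $U(0)=\delta$, $U(m)=1$, and

$$U'(x)=\lambda\big(U(x)-U(x-1)\big)\qquad(x>0,\ x\ne1).\tag{7}$$

**Lemma 3.** *If $\xi$ is uniform on $[0,1)$, the grid $u_i=U(i-1+\xi)$ satisfies (4), with equality in the last condition.*

*Proof.* The last condition is (6), and the first is trivial for $z<\delta$. Otherwise, write $z=U(x)$ with $x\in[0,m]$. The largest point of $\xi+\mathbb Z$ not exceeding $x$ is uniform on $(x-1,x]$. By (5),

$$\lambda\,\mathbb E\lfloor z\rfloor_u=\lambda\int_{x-1}^xU(s)\,ds=z-\delta.$$

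Taking $z=1$ gives the second condition. ∎

## V. The Exact Limit of Threshold Switching (Problem 1)

We now construct an instance in which the bound from Lemmas 2 and 3 is attained.

### A. An Illustrative Example

Let $m=1$ and $k\ge2$, and label the thresholds by $u\in[\beta,1]$, where smaller labels mean higher thresholds. Suppose that an attack sustained at level $u$ pays $(\beta/u)^k$, and that the false alarm cost at this level is $1-(\beta/u)^k$. Every fixed threshold then costs one.

Now draw a uniform variable on $[0,1]$ and use its maximum with $\beta$ as the label. An attack sustained at level $u$ survives with probability $u^k$, so every such attack earns $\beta^k$. The total cost is

$$1-\frac{k}{k-1}(\beta-\beta^k),$$

which equals $1-\beta$ at its minimizer $\beta=k^{-1/(k-1)}$. For general $m$, we need a false alarm cost under which every defense with $m$ thresholds costs at least one.

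### B. The Extremal False Alarm Cost

**Lemma 4.** *There are $v>0$ and a continuous function $g$ on $[0,1]$, zero on $[0,\delta]$ and strictly increasing on $[\delta,1]$, such that*

$$v+\int_0^1g=1-\delta\tag{8}$$

*and every grid satisfies*

$$v\,u_m^{1-k}+\sum_{i=1}^m(u_i-u_{i-1})g(u_i)\ge u_m.\tag{9}$$

*Proof.* **Step 1: Construction.** For $v\ge0$, set

$$H(m)=\delta-(k-1)v,\qquad H(x+1)=-(k-1)v\,U(x)^{-k}\quad(m-1<x\le m).$$

Define $H$ as a continuous function on $[0,m]$ by solving

$$H'(x)=-\lambda Z(x),\qquad Z(x):=H(x)-H(x+1),\tag{10}$$

backward from $m$, one unit interval at a time.

On $(m-1,m]$, we have $Z(m)=\delta$ and

$$(e^{\lambda x}Z)'=e^{\lambda x}(k-1)v\,(U^{-k})'\le0.$$

Thus $Z>0$ there, and $H$ decreases strictly on $[m-1,m]$. On $[0,m-1]$, the function $Z$ is continuous and $Z(m-1)>0$. If $Z$ had a largest zero $x$ in this interval, then $H$ would decrease strictly on $[x,m]$, giving $Z(x)>0$. Hence $Z>0$ throughout, and $H$ decreases strictly on $[0,m]$.

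Equations (7) and (10) give

$$(UH)'(x)=\lambda\big[U(x)H(x+1)-U(x-1)H(x)\big].$$

Integrating over $[0,m]$ and using (6),

$$H(m)-\delta H(0)=\lambda\int_{m-1}^mU(x)H(x+1)\,dx=-(k-1)v.$$

Therefore $H(0)=1$. Define $g=0$ on $[0,\delta]$ and $g(U(x))=1-H(x)$ for $x\in[0,m]$. This function has the required shape, and it depends affinely on $v$.

At $v=0$, we have $g\le1-\delta$, so the left side of (8) is at most $(1-\delta)^2$. At $v=1$, it is at least one. We can therefore fix $v\in(0,1)$ satisfying (8).

**Step 2: Decomposition.** Inequality (9) says that

$$\Phi(u):=\sum_i(u_i-u_{i-1})(1-g(u_i))-v\,u_m^{1-k}\le0.$$

Replacing $u_i$ by $\max(u_i,\delta)$ for all $i\ge1$ does not decrease $\Phi$, because $1-g$ attains its maximum throughout $[0,\delta]$. We may thus write $u_i=U(x_i)$, with $x_0=-1$ and $0\le x_1\le\dots\le x_m\le m$.

Let $dU$ be the Stieltjes measure of $U$, which has an atom $\delta$ at zero. For $y\in[0,m]$ and $x\in[-1,y]$, put

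$$D(x,y)=\int_{(x,y]}\big(H(y)-H(s+1)\big)\,dU(s),$$

$$T(y)=\int_{[0,y]}H(s+1)\,dU(s)-v\,U(y)^{1-k}.$$

Then

$$\Phi(u)=\sum_{i=1}^mD(x_{i-1},x_i)+T(x_m).\tag{11}$$

**Step 3: The grids of Lemma 3 maximize every term of (11).** For $0\le s\le y$, the sign of the integrand of $D$ is determined as follows.

- If $s\le y-1$, it is nonpositive, because $H$ decreases on $[0,m]$.
- If $y-1<s\le m-1$, it is nonnegative for the same reason.
- If $s>m-1$, it is positive, because $H(s+1)\le H(y+1)<H(y)$.

Thus $D(x,y)\le D(y-1,y)$.

The function $y\mapsto D(y-1,y)$ is continuous on $[0,m]$, since the integrand at the atom vanishes when the atom leaves the interval at $y=1$. At noninteger $y$, its derivative is

$$U'(y)Z(y)+\big(U(y)-U(y-1)\big)H'(y)=0,$$

by (7) and (10). It is therefore constant.

Next, $T$ is continuous on $[0,m]$, and at noninteger $y$,

$$T'(y)=\big(H(y+1)+(k-1)v\,U(y)^{-k}\big)U'(y).$$

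This is zero for $y>m-1$. It is positive for $y<m-1$, since $H(y+1)\ge H(m)>-(k-1)v$ and $U(y)\le1$. Hence $T$ attains its maximum at every point of $[m-1,m]$.

For $\xi\in[0,1)$, we also have $D(-1,\xi)=D(\xi-1,\xi)$. It follows that each grid $u_i=U(i-1+\xi)$ maximizes $\Phi$.

**Step 4: The maximum is zero.** Average over these grids. By (7),

$$\lambda\,\mathbb E\sum_i(u_i-u_{i-1})g(u_i)=\int_0^mU'(x)g(U(x))\,dx=\int_0^1g.$$

Lemma 3 and (8) now give

$$\lambda\max\Phi=\lambda\,\mathbb E\Phi=(1-\delta)-\int_0^1g-v=0.\qquad∎$$

### C. The Worst-Case Ratio

**Theorem 1.** *For all integers $m,k\ge1$, equation (6) has a unique solution $\lambda\in(0,1]$, and under Assumptions 1 and 2,*

$$\rho(m,k)=\frac{M_\lambda(m)}{M_\lambda(m)-1}.$$

*For any plant with a $\chi^2$ detector and $\mathcal T=(1,\infty)$, this ratio is attained with a suitable $c_F$ and one attacker type. That type has a bounded continuous payoff, whose largest stealthy value increases strictly with the threshold.*

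*Proof.* Lemmas 2 and 3 give the upper bound. For the example, take $v$ and $g$ from Lemma 4 and set $c_F=g(1)$. For $y\ge0$, define $w(y)\in(\delta,1]$ by

$$g(w(y))=c_F\Pr(\|r(t)\|^2>y),$$

with the probability taken under nominal conditions. The function $w$ decreases continuously and strictly from $1$ toward $\delta$, and threshold $y$ has false alarm cost $g(w(y))$. Choose the payoff

$$f(a)=v\,w\Big(\min_t\|a(t)\|^2\Big)^{-k},$$

which rewards a sustained manipulation and has the stated properties.

If $\min_t\|a(t)\|^2=y$, then $Y_j\ge y$ in every period, with equality for attacks of constant norm. Hence

$$W(p)=v\sigma^k,\qquad\text{where }\ \sigma=\sup_{y\ge0}\frac{S_p(y)}{w(y)}\in[1,1/\delta].$$

Suppose that $p$ uses thresholds $y_1>\dots>y_l$, with $l\le m$. Put $u_i=S_p(y_i)/\sigma$, and repeat $u_l=1/\sigma$ until the grid has $m$ points. Then $u_i\le w(y_i)$, and $y_i$ has probability $(u_i-u_{i-1})/u_m$. By (9),

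$$\mathcal C(p)\ge v\,u_m^{-k}+\frac1{u_m}\sum_i(u_i-u_{i-1})g(u_i)\ge1.$$

Thus $V_m\ge1$.

Next, take $u_0=0$ and $\delta<u_1<\dots<u_n<1$. Give threshold $w^{-1}(u_i)$ probability $(u_i-u_{i-1})/u_n$. Then $\sigma=1/u_n$, and the cost is

$$v\,u_n^{-k}+\frac1{u_n}\sum_{i=1}^n(u_i-u_{i-1})g(u_i).$$

As the points become dense in $[\delta,1]$, this tends to $1-\delta$ by (8). Hence $V_\infty\le1-\delta$. Together with the upper bound, this forces $V_m=1$ and $V_\infty=1-\delta$.

The argument applies to every solution of (6). Since $M_\lambda(m)$ increases strictly with $\lambda$, the solution is unique. ∎

For $k=1$, equation (6) gives $\lambda=1$, with $M_1(1)=e$ and $M_1(2)=e^2-e$. For $m=1$ and $k\ge2$, it gives $e^{\lambda(k-1)}=k$. These yield the values in the introduction.

### D. How Many Thresholds Are Needed

**Corollary 1.** *The worst-case ratio has the following properties.*

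1. *For all $m$ and $k$, we have $b_k(2m+2)\le\rho(m,k)-1\le b_k(m)$.*
2. *For $0<\varepsilon\le1$, the least $m$ with $\rho(m,k)\le1+\varepsilon$ is $\Theta((1+\ln k)/\varepsilon)$, with absolute constants.*
3. *For fixed $k$ and $m\to\infty$, we have $\rho(m,k)-1\sim\dfrac{k\ln k}{2(k-1)m}$, read as $1/(2m)$ for $k=1$.*
4. *For fixed $m$ and $k\to\infty$, we have $\rho(m,k)\sim\left(\dfrac{k}{(m-1)!\,\ln k}\right)^{1/m}$.*

*Proof.* Let $\nu=\min\{n:\Sigma_n>m\}$, so that $M_\lambda(m)=\mathbb E\sum_{n<\nu}\lambda^n$. Wald's identity gives

$$2m\le M_1(m)=\mathbb E\nu\le2m+2.\tag{12}$$

The upper bound in part 1 is Proposition 1. For $k=1$, the lower bound and part 3 follow from (12).

*Part 1 for $k\ge2$.* Here $\lambda<1$. With $q=\mathbb E\lambda^\nu$, we have $\delta=(1-\lambda)/(1-q)$. Average the tangent inequality $u_m^{1-k}\ge k-(k-1)u_m$ over the grids of Lemma 3 to obtain

$$k(1-\lambda)\ge(k-1)\delta.\tag{13}$$

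Thus $q\le1/k$. With $s=2m+2$, Jensen's inequality and (12) give $q\ge\lambda^s$. By concavity of $q\mapsto q^{1/s}$,

$$\delta\ge\frac{1-q^{1/s}}{1-q}\ge\frac{1-k^{-1/s}}{1-1/k}.$$

Also $1-\delta\le\lambda\le k^{-1/s}$. Hence $\rho-1=\delta/(1-\delta)\ge b_k(s)$.

*Part 2.* The decreasing function $b_k$ equals $\varepsilon$ at

$$L=\frac{\ln k}{\ln(1+\varepsilon(1-1/k))},$$

or at $L=1/\varepsilon$ if $k=1$. By part 1, the least admissible $m$ lies between $L/4$ and $\lceil L\rceil$. Moreover, $L=\Theta((1+\ln k)/\varepsilon)$.

*Part 3 for $k\ge2$.* Part 1 gives $1-\lambda\le\delta=O(1/m)$. Comparing the series term by term and using (12),

$$1-u_m\le\delta\big(M_1(m)-M_1(m-1)\big)\le4\delta.$$

The two sides of (13) therefore differ by $O(\delta^2)$, so $q\to1/k$. Since $\nu/m\to2$ in probability and $m\ln\lambda$ is bounded, $q=\lambda^{2m}+o(1)$. Thus $1-\lambda\sim(\ln k)/(2m)$. The claim follows from $\rho-1\sim\delta=(1-\lambda)/(1-q)$.

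*Part 4.* We have $\lambda\le k^{-1/(2m+2)}\to0$ and $M_\lambda(m)=1+\lambda+O(\lambda^2)$. Hence $\rho\sim1/\lambda$. Uniformly for $y\in[0,1]$,

$$M_\lambda(m)-M_\lambda(m-y)=\frac{\lambda^my^m}{m!}+O(\lambda^{m+1}),$$

because the terms with $n<m$ vanish. With $A=(k-1)\lambda^m/m!$, equation (6) becomes

$$\frac1\lambda=\int_0^1e^{A(y^m+O(\lambda))}\,dy.$$

It follows that $A\to\infty$ and $\ln(1/\lambda)\sim A$. Taking logarithms in the definition of $A$ gives $\ln k\sim mA$. Therefore $\lambda^m\sim(m-1)!\,(\ln k)/k$. ∎

## VI. Computing a Threshold Set (Problem 2)

In this section, $k=1$. The input consists of $m$ and rational values for the candidates $\tau_i$, the factor $c_F$, the prior, and the payoffs $\mathcal I_i^\phi$. The number of types is part of the input.

**Theorem 2.** *For $k=1$, computing $V_m$ is NP-hard, even with strictly increasing payoffs. Unless P = NP, there is no fully polynomial-time approximation scheme. However, for $0<\varepsilon\le1$, a distribution with at most $m$ thresholds and cost at most $(1+\varepsilon)V_m$ can be found by solving $2^{O(1/\varepsilon)}$ linear programs of polynomial size.*

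*Proof.* **Hardness.** We reduce from the NP-complete problem of deciding whether a graph on vertices $1,\dots,\ell$ has a clique of size $c$ [12], where $2\le c\le\ell$. Add one-element edges, with repetitions, until each vertex lies in exactly $\ell$ edges. Any $c$ vertices then meet at least $\kappa=\ell c-\binom c2$ edges, with equality exactly for a clique.

Put $n=2\ell$, $\eta=1/n$, $\omega=1+\eta$, and $B=8(\kappa+1)^2$. Use candidates $0,\dots,n$ with false alarm costs defined by

$$\gamma_n=1,\qquad\gamma_{i-1}-\gamma_i=B\omega^i.$$

These arise from $c_F=2\gamma_0$ and $\tau_i=c_F/\gamma_i$. Allow $m=n+1-c$ thresholds. With $z_i=\omega^iS_i$, the false alarm cost is $\gamma_0-B\sum_{i=1}^nz_i$, and $z_0=1$.

Use a uniform prior. A type with index set $E$ and weight $\mu$ has payoffs given by

$$\pi_\phi\mathcal I_i^\phi=\mu\max\{\omega^j:j\in E\cup\{0\},\ j\le i\}.$$

Since $S_i$ is nonincreasing, this type contributes $\mu\max_{j\in E\cup\{0\}}z_j$ to (3). Introduce the following types:

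- For each $i\ge1$, use $E=\{i\}$, with weight $B$ if $i$ is even and $2B$ if $i$ is odd.
- For each edge $e$, use $E=\{2j:j\in e\}$, with weight one.

Then $\mathcal C=C_0+\Pi$, where $C_0=\gamma_0+B\ell+\#\text{edges}$ and

$$\Pi=B\sum_{i=1}^n(1-z_i)^++B\sum_{i\text{ odd}}(z_i-1)^++\sum_e\max_{j\in e}(z_{2j}-1)^+.$$

If a clique exists, set $z_{2j}=\omega$ for its vertices and all other $z_i=1$. This defines a distribution that omits $c$ candidates and has $\Pi=\eta\kappa$.

Suppose that no clique exists, but a feasible distribution has $\Pi\le\eta(\kappa+\frac12)$. Put $\zeta=\eta/(8(\kappa+1))$. Then all $z_i\ge1-\zeta$, and $z_i\le1+\zeta$ for odd $i$. In particular, candidate $n$ is used. If candidate $i<n$ is omitted, then

$$z_{i+1}=\omega z_i\ge1+\eta-2\zeta>1+\zeta,$$

so $i+1$ is even. At least $c$ candidates are omitted, and the corresponding vertices meet at least $\kappa+1$ edges. Thus

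$$\Pi\ge(\kappa+1)(\eta-2\zeta)=\eta\left(\kappa+\tfrac34\right),$$

which is a contradiction.

Adding $\eta i/(4n)$ to every $\mathcal I_i^\phi$ makes the payoffs strictly increasing and raises each cost by at most $\eta/4$. A gap of $\eta/4$ remains. All numbers have polynomial bit length, and $C_0$ is polynomially bounded because $\omega^n<3$. The relative gap is therefore at least inverse polynomial, which proves both hardness claims. These payoff tables are realized by a $\chi^2$ detector and continuous increasing functions of $\|a(0)\|^2$.

**Approximation.** We can compute $V_1$ directly, and $V_m\le V_1\le2V_m$ by Proposition 1. Let $p$ attain $V_m$. Condition it on the candidates whose false alarm cost is at most $V_1$, which have some total probability $u>0$. The resulting distribution $p'$ satisfies $S_{p'}\le S_p/u$, so

$$u\,\mathcal C(p')\le\mathcal C(p)-(1-u)V_1\le uV_m.$$

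Thus $p'$ is also optimal.

Split $(0,V_1]$ into $\lceil2/\varepsilon\rceil$ equal intervals. For each interval, retain the lowest candidate whose false alarm cost lies in it, if there is one. Moving each atom of $p'$ to its retained candidate increases neither the support size nor $W$. It adds at most $\varepsilon V_1/2\le\varepsilon V_m$ to the false alarm cost. It therefore suffices to solve the linear program for each set of at most $m$ retained candidates. ∎

## VII. Numerical Evaluation

The values in this section are approximate and are not used in the proofs. Solving (6) gives the following values of $\rho(m,k)$.

| | $k=1$ | $k=2$ | $k=10$ | $k=100$ |
|---|---|---|---|---|
| $m=1$ | 1.58 | 2 | 4.43 | 22.0 |
| $m=2$ | 1.27 | 1.42 | 2.05 | 4.4 |
| $m=3$ | 1.18 | 1.26 | 1.58 | 2.5 |

The extremal payoff in Theorem 1 is specially constructed, so we also consider the quadratic payoff of the four-tank example in [1, Sec. VII-B]. There, $k=1$ and $c_F=43200$, and the reported equilibrium corresponds to $\mathcal I(\tau)\approx115.9\ln\tau$.

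If the attacker's payoff is held to $115.9x$, the largest permissible survival probability at $\tau$ is $\min(1,x/\ln\tau)$. Optimizing over $x$ gives $V_\infty\approx595$, at $x\approx4.28$. The closed-form strategies of [1] give the following costs.

| Set of values of $\tau$ | Cost | Cost divided by $V_\infty$ |
|---|---|---|
| $\{373\}$ | 802 | 1.35 |
| $\{155,1260\}$ | 691 | 1.16 |
| $\{118,305,2700\}$ | 656 | 1.10 |
| $\{10,10^2,\dots,10^6\}$, as in [1] | 685 | 1.15 |

Three well-placed thresholds outperform the six that [1] uses for illustration. No threshold set improves on those six by more than about $13\%$.

## VIII. Conclusions

We determined the exact worst-case cost of restricting an i.i.d. threshold-switching defense to $m$ thresholds when attacks span $k$ periods. In the game of [1], randomization saves at most a fraction $1/e$ of the cost of the best fixed threshold, whatever the number of attacker types. Switching during the attack permits much larger gains, and the number of thresholds needed to secure them grows logarithmically with $k$ in the worst case. Selecting the best thresholds is NP-hard already for $k=1$, where it also admits an approximation scheme.

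The corresponding exact ratios for convex payoffs, and for switching that is correlated across periods, are not determined here and are natural directions for future work.
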